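# Recency and Consistent Learning in Every Finite Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fudenberg and Levine (2014) showed that finite-memory learning with recency bias can be weighted universally consistent and still converge with probability one to a strict Nash equilibrium, provided the game has a sufficiently strict one. They left open the case of mixed equilibria. We give uncoupled finite-recall procedures that are $\varepsilon$-universally consistent at a fixed recency rate $\mu$ and that, in every finite game, lock onto a single $\varepsilon$-equilibrium with probability one. If the game has a pure equilibrium, strict or not, an exact pure equilibrium is eventually played in every period. Otherwise beliefs stay near the selected profile forever, and the profile is played in all but a fraction $\exp(-c\varepsilon^2/\mu)$ of periods. For small $\varepsilon$, exceptional periods are unavoidable in every game without a pure equilibrium, and the order of the exponent is optimal. When recency fades, consistency is compatible with almost sure convergence to exact equilibrium in all games if and only if effective memory grows faster than $\log t$.

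Keywords: recency, universal consistency, finite recall, uncoupled dynamics, mixed equilibrium

## 1. Introduction

A player who discounts old observations has to react to a short run of unusual data. A mixed equilibrium produces such runs infinitely often. This paper determines how much convergence to equilibrium survives this conflict.

Fudenberg and Levine (2014, Theorem 3) constructed finite-memory procedures that have small recency-weighted regret against every opponent. These procedures converge almost surely to a strict equilibrium in every game that has an equilibrium with a prescribed margin of strictness. The authors asked what extensions hold for games with only mixed equilibria.

Our main result, Theorem 2, removes every assumption on the game while keeping finite memory, a fixed recency rate and weighted consistency. The players respond smoothly to recent play until it lingers near a profile that they find acceptable, and then they adopt that profile. If chance pushes the record away from it, they briefly play pure actions that pull the record back. Sampling noise therefore never dislodges an equilibrium, although an opponent who persistently departs from it does. Theorem 3 shows that interruptions are necessary when there is no pure equilibrium, and that ours are about as rare as possible. Theorem 4 finds how fast recency must fade for them to disappear.

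Several earlier results give convergence without weighted consistency. Hart and Mas-Colell (2006) reach pure and approximate mixed equilibria by finite-memory search, and we borrow their method of searching a grid until nobody objects. Regret testing (Foster and Young (2006)) and smooth calibration (Foster and Hart (2018)) give approximate equilibrium play most of the time, but do not guarantee that play stays with one equilibrium. Germano and Lugosi (2007) obtain almost sure convergence in generic games from ever longer samples. Benaïm, Hofbauer and Hopkins (2009) show that smooth fictitious play with recency can cycle.

The closest recent work concerns unweighted regret in competitive $2\times2$ games. Muthukumar, Phade and Sahai (2025) rule out almost sure convergence for monotone mean-based rules with optimal regret, including variants with a mild recency bias. Cheng, Sun and Feng (2026) restore convergence with non-monotone rules, which are designed jointly for a known game and use counts over the entire past. Our positive results are uncoupled, cover all finite games and control weighted regret. Our negative results place no restriction on the form of the rules.

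## 2. The Model

There are $n\ge2$ players. Player $i$ has a finite set $A^i$ of at least two actions. Put $A=\prod_iA^i$, $d=|A|$ and $m=\max_i|A^i|$. Payoffs are normalized so that $u^i:A\to[0,1]$.

We identify a mixed profile with its product distribution in $\mathbb R^A$, so a pure profile is a unit vector. The Euclidean norm is $\|\cdot\|$, and $\|x\|\le\|x\|_1\le\sqrt d\,\|x\|$. For $x\in\mathbb R^A$ and $\sigma\in\Delta(A^i)$ write
$$u^i(x)=\sum_ax(a)u^i(a),\qquad u^i(\sigma;x)=\sum_ax(a)u^i(\sigma,a^{-i}).$$
Player $i$'s gain from deviating at a mixed profile $\beta$ is $g^i(\beta)=\max_bu^i(b;\beta)-u^i(\beta)$. This function is 1-Lipschitz for $\|\cdot\|_1$. The profile is an *$\varepsilon$-equilibrium* if $g^i(\beta)\le\varepsilon$ for all $i$.

In period $t$, player $i$'s *procedure* selects a mixed action $\alpha^i_t$ as a function of past action profiles and possibly a private random seed. The action $a_t^i$ is drawn from $\alpha_t^i$ using a uniform random number $U_t^i$. All seeds and random numbers are independent. A procedure is *uncoupled* if it does not depend on the other players' payoffs. It has *recall $k$* if $\alpha^i_t$ is a fixed function of the last $k$ action profiles. The initial contents of memory are arbitrary and may differ across players.

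Given weights $0<\lambda_1\le\lambda_2\le\cdots$, put $\Lambda_t=\sum_{s\le t}\lambda_s$ and define weighted regret by
$$X_s^i(b)=u^i(b,a_s^{-i})-u^i(\alpha_s^i,a_s^{-i}),\qquad R_t^i=\max_b\frac1{\Lambda_t}\sum_{s=1}^t\lambda_sX_s^i(b).$$
A procedure is *$\varepsilon$-universally consistent* if $\limsup_t\sup R_t^i\le\varepsilon$, where the supremum is over all histories that can arise when $i$ uses it. It is *$\varepsilon$-consistent in mean* if $\limsup_t\sup\mathbb E R_t^i\le\varepsilon$. Here the supremum is over all *opponents*, meaning all ways of generating $a_t^{-i}$ from past play and from randomness independent of $i$'s. Our constructions have the first property. Our impossibility results assume only the second, which is weaker.

Until Section 7, recency has a fixed *rate* $\mu\in(0,1)$: we set $\omega=1-\mu$ and $\lambda_s=\omega^{-s}$. Then $R_t^i$ is the criterion of Fudenberg and Levine (2014), up to a vanishing term due to their prior. In both definitions we may replace it by
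$$r_t^i=(1-\omega^t)R_t^i=\max_b\sum_{s=1}^t\mu\omega^{t-s}X_s^i(b).$$

## 3. Learning with Conventions

Fix $\varepsilon\in(0,1)$ and set
$$Q=n^d,\qquad M=\left\lceil\frac{2(nm+2Q)}{\varepsilon}\right\rceil,\qquad \rho=\frac1{20M\sqrt d}.$$
In Sections 3–5 we assume $\mu\le\rho^2/512$. Let $J$ and $N$ be the least integers with $\omega^J\le1/2$ and $\omega^N\le\mu/2$. Note that $\omega^J\ge1/4$.

### 3.1. Beliefs

Each player recalls $N+J$ action profiles. With $\bar\phi$ uniform on $A$, his belief at date $t$ is
$$\phi_t=\sum_{k=0}^{N-1}\mu\omega^ka_{t-k}+\omega^N\bar\phi.$$
His memory determines $\phi_{t-J},\dots,\phi_t$. From date $N+J$ on, all players have the same memory. Beliefs follow recursive weighting up to a small error:
$$\phi_t=\omega\phi_{t-1}+\mu(a_t+\xi_t),\qquad \xi_t=\omega^N(\bar\phi-a_{t-N}),\qquad\|\xi_t\|_1\le\mu.\tag{1}$$
In particular $\|\phi_t-\phi_{t-1}\|\le2\mu\le\rho$.

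### 3.2. Conventions

A *convention* is a mixed profile in which each player's probabilities are multiples of $1/M$. Distinct conventions are at least $1/M$ apart in $\|\cdot\|_1$, and hence at least $20\rho$ apart in $\|\cdot\|$.

We want the players to agree on a mixed convention only when there is no pure equilibrium. No player can check this alone, so each convention carries a claim that they check together. List the maps from $A$ to the set of players as $\ell_0,\dots,\ell_{Q-1}$, and fix $b_0\in A^1$. The *label* of a convention $\beta$ is $\ell_k$, where $k\equiv M\beta^1(b_0)\pmod Q$.

- Player $i$ *accepts* a pure convention $a$ if $a^i$ is a best response to $a^{-i}$. In the *strict version* of the procedure, it must be the unique best response.
- Player $i$ *accepts* a non-pure convention $\beta$ with label $\ell$ if $g^i(\beta)\le\varepsilon/2$ and he rejects every pure profile $a$ with $\ell(a)=i$.

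Acceptance depends only on $u^i$. A convention accepted by all players is *unanimous*, and it is then an $\varepsilon/2$-equilibrium.

**Lemma 1.** *A unanimous convention exists. If the game has a pure equilibrium, the unanimous conventions are exactly the pure equilibria. In the strict version, the same holds with strict equilibria in place of pure ones.*

*Proof.* Suppose some pure profile $a$ is unanimous. A non-pure convention with label $\ell$ is then rejected by player $\ell(a)$. This gives the last two assertions.

Suppose no pure profile is unanimous. Choose $\ell$ so that $\ell(a)$ rejects $a$ for every $a$. Take a Nash equilibrium and round each player's mixture to multiples of $1/M$, at an $\ell_1$ cost of at most $m/M$ per player. Since $M>Q$, we can then move probability at most $Q/M$ to or from $b_0$ so that the resulting convention $\beta$ has $0<\beta^1(b_0)<1$ and label $\ell$. Its $\ell_1$ distance from the equilibrium is at most $(nm+2Q)/M\le\varepsilon/2$. Hence it is unanimous. ∎

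### 3.3. The Procedure

A convention $\beta$ *holds* at date $t$ if $\|\phi_s-\beta\|\le2\rho$ for $s=t-J,\dots,t$. It *holds tightly* if all these distances are at most $\rho$. At most one convention holds at any date, and conventions that hold at consecutive dates coincide.

Let $\kappa(\beta,\phi)$ minimize $\phi(a)-\beta(a)$ over the support of $\beta$, with ties broken by a fixed order. It is the most underrepresented profile in that support. In period $t+1$, player $i$ does one of three things.

1. If a convention $\beta$ that he accepts holds tightly at $t$, he *follows* it by playing $\beta^i$.
2. If a convention $\beta$ that he accepts holds at $t$, but not tightly, he *corrects* by playing his component of $\kappa(\beta,\phi_t)$.
3. Otherwise he *searches*, playing $b$ with probability proportional to $\exp(u^i(b;\phi_t)/\rho)$.

Searching is smooth fictitious play (Fudenberg and Levine (1995)) with recency. It gives every action probability at least $p=e^{-1/\rho}/m$.

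Correction is an approachability step in the sense of Blackwell (1956). Put $z_t=\phi_t-\beta$. By (1), $z_t=\omega z_{t-1}+\mu(a_t-\beta+\xi_t)$. Both $\|z_{t-1}\|$ and $\|a_t-\beta\|$ are at most $\sqrt2$, so
$$\|z_t\|^2\le\omega\|z_{t-1}\|^2+2\mu\omega\langle z_{t-1},a_t-\beta\rangle+5\mu^2.\tag{2}$$
If $a_t=\kappa(\beta,\phi_{t-1})$, the inner product is nonpositive, because a minimum is at most an average. After $k$ consecutive such periods,
$$\|z_{t+k}\|^2\le\omega^k\|z_t\|^2+5\mu.\tag{3}$$

## 4. Approximate Universal Consistency

A player who follows or corrects is not responding to his beliefs, and his corrections are predictable. We show that an opponent can gain little from this.

**Theorem 1.** *From every initial memory and along every history, the procedure satisfies $r_T^i\le\varepsilon+2\omega^T$ for all $T$.*

*Proof.* Drop the superscript on $u^i$ and $r^i_T$. Define
$$V(x)=\rho\log\sum_be^{u(b;x)/\rho},\qquad W_t=\sum_{s=1}^t\mu\omega^{t-s}u(\alpha_s^i;a_s),\qquad\Phi_t=V(\phi_t)-W_t.$$
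The function $V$ is 1-Lipschitz for $\|\cdot\|_1$, and $0\le V(x)-\max_bu(b;x)\le\rho\log m$. Thus $\Phi_0\le2$. Iterating (1) and using $u\ge0$ gives $r_T\le\Phi_T+\mu$. Put $K=\varepsilon/2+\rho\log m$.

*Searching periods.* Suppose the player searches in period $t$, using the mixture $\sigma$. Let $h=\phi_t-\phi_{t-1}$, so that $|u(b;h)|\le2\mu$. Hoeffding's lemma gives
$$V(\phi_t)-V(\phi_{t-1})=\rho\log\sum_b\sigma(b)e^{u(b;h)/\rho}\le u(\sigma;h)+2\mu^2/\rho.$$
By (1), $u(\sigma;h)\le\mu[u(\sigma;a_t)-u(\sigma;\phi_{t-1})+\mu]$. Also $V(\phi_{t-1})-u(\sigma;\phi_{t-1})$ equals $\rho$ times the entropy of $\sigma$, so it is at most $\rho\log m$. Since $\mu+2\mu/\rho\le\varepsilon/2$, we obtain
$$\Phi_t\le\omega\Phi_{t-1}+\mu K.\tag{4}$$

*Runs.* Call the periods $s+1,\dots,t$ a *run* if the player follows in all of them or corrects in all of them. A single accepted convention $\beta$ then holds at dates $s,\dots,t-1$. Hence $\|\phi_s-\beta\|\le2\rho$ and $\|\phi_t-\beta\|\le3\rho$. Let $\theta=\omega^{t-s}$ and $y=\sum_{k=s+1}^t\mu\omega^{t-k}a_k$. By (1),
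$$\|y-(1-\theta)\beta\|_1\le\|\phi_t-\beta\|_1+\|\phi_s-\beta\|_1+\mu\le6\rho\sqrt d.$$
The quantity $W_t-\theta W_s$ equals $u(\beta^i;y)$ if he follows and $u(y)$ if he corrects. In both cases it is at least $(1-\theta)u(\beta)-6\rho\sqrt d$. Moreover,
$$V(\phi_t)-\theta V(\phi_s)\le(1-\theta)V(\beta)+5\rho\sqrt d,$$
and $V(\beta)\le u(\beta)+K$ because he accepts $\beta$. Therefore
$$\Phi_t\le\theta\Phi_s+(1-\theta)K+11\rho\sqrt d.\tag{5}$$

*Counting runs.* A maximal run for $\beta$ can end at period $t$ in three ways.

- He searches in period $t+1$. Then $2\rho<\|\phi_t-\beta\|\le3\rho$. So $\phi_t$ is more than $2\rho$ from every convention, and none holds at dates $t,\dots,t+J$.
- He switches from following to correcting. Then $\rho<\|\phi_t-\beta\|\le2\rho$, so no convention holds tightly at dates $t,\dots,t+J$.
- He switches from correcting to following. Then $\rho<\|\phi_{t-J-1}-\beta\|\le2\rho$, so no convention held tightly at dates $t-J-1,\dots,t-1$.

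Two endings of the same kind are therefore more than $J$ periods apart. The sum of $\omega^{T-t}$ over endings $t<T$ is at most $3/(1-\omega^J)\le6$. A run cut off at $T$ adds one more. Chaining (4) and (5) gives $\Phi_T\le2\omega^T+K+77\rho\sqrt d$. Since $\log m\le\sqrt d$,
$$r_T\le2\omega^T+\varepsilon/2+80\rho\sqrt d=2\omega^T+\varepsilon/2+4/M\le2\omega^T+\varepsilon.\qquad∎$$

## 5. Convergence to Nash Equilibrium

**Theorem 2.** *There is a constant $c>0$, depending only on the action sets, with the following property. For every $\varepsilon\in(0,1)$ and $\mu\le c\varepsilon^2$, there are uncoupled procedures with recall $O(\mu^{-1}\log\mu^{-1})$ that are $\varepsilon$-universally consistent at rate $\mu$ and behave as follows. In every game and from all initial memories, with probability one there are a date $\tau$ and an $\varepsilon$-equilibrium $\beta$ such that:*

*(i) $\|\phi_t-\beta\|_1\le\varepsilon$ for all $t\ge\tau$;*

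*(ii) $\displaystyle\limsup_{T\to\infty}\frac1T\#\{t\le T:\alpha_t\ne\beta\}\le\exp(-c\varepsilon^2/\mu)$;*

*(iii) if the game has a pure Nash equilibrium, then $\beta$ is one, and $\alpha_t=\beta$ for all $t>\tau$.*

*The theorem also holds with "strict" in place of "pure".*

*Proof.* We have $\rho\ge\varepsilon/[60\sqrt d\,(nm+2Q)]$, so we can choose $c$ with $c\varepsilon^2\le\rho^2/512$ for all $\varepsilon$. Use the procedure of Section 3, or its strict version. Theorem 1 gives consistency. Below we consider only dates $t\ge N+J$, at which memories agree. Let $\tau$ be the first such date at which a unanimous convention holds.

*Step 1: a unanimous convention that holds does so forever.* Suppose it is $\beta$ and holds at $t$. If it holds tightly, then $\|\phi_{t+1}-\beta\|\le\rho+2\mu\le2\rho$. Otherwise everyone corrects, and (2) gives $\|\phi_{t+1}-\beta\|^2\le4\omega\rho^2+5\mu^2\le4\rho^2$. In both cases $\beta$ holds at $t+1$.

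*Step 2: $\tau$ is finite almost surely.* Fix a unanimous convention $\beta^*$, using Lemma 1. When no convention holds at $t$, all players search. The next profile is then $\kappa(\beta^*,\phi_t)$ with probability at least $p^n$. Call this outcome a *steering step*. By (3), after $N$ or more consecutive steering steps the squared distance from the belief to $\beta^*$ is at most $6\mu\le\rho^2$. So, from any history, at most $N+J$ steering steps lead to a date at which some convention $\beta$ holds.

If $\beta$ is unanimous, we have reached $\tau$. Otherwise some player $j$ rejects it, and he searches for as long as it holds. Choose $b$ with $\beta^j(b)\le1/2$, and let him play $b$ repeatedly. This has probability at least $p$ per period. After $N$ such periods the belief would give $b$ marginal probability at least $1-\omega^N>1/2+2\rho\sqrt d$. So, whatever the others do, $\beta$ ceases to hold within $N$ periods, say at date $t_0$. At that date $2\rho<\|\phi_{t_0}-\beta\|\le3\rho$, and thus $\phi_{t_0}$ is more than $2\rho$ from every convention.

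Now steer again, until the first date $t_1$ at which some convention $\beta'$ holds. Then $t_0<t_1-J$ and $t_1\le t_0+N+J$. Suppose $\beta'\ne\beta^*$. Then $D=\|\phi_{t_1-J}-\beta^*\|\ge18\rho$, and (3) gives
$$\|\phi_{t_1}-\beta^*\|\le D/\sqrt2+\rho<D-4\rho.$$
This is impossible, because $\phi_{t_1-J}$ and $\phi_{t_1}$ both lie within $2\rho$ of $\beta'$. Hence $\beta'=\beta^*$.

From every history, then, a unanimous convention holds within $3N+2J$ periods with probability at least $p^{n(3N+2J)}$. It follows that $\tau<\infty$ almost surely.

Let $\beta$ be the convention that holds from $\tau$ on. Part (i) holds because $2\rho\sqrt d\le\varepsilon$. When $\beta$ is pure, following and correcting both prescribe $\beta$, so Lemma 1 gives (iii).

*Step 3: corrections are rare.* Put $z_s=\phi_s-\beta$. For $s>\tau$, let $D_s=\langle z_{s-1},a_s-\beta\rangle$ if the players follow in period $s$, and let $D_s=0$ if they correct. These are martingale differences with $|D_s|\le\sqrt2\rho$. In both cases $D_s$ is at least the inner product in (2).

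Fix $t$ and put $t_0=t-N-J$. Condition on a history through $t_0$ with $\tau\le t_0$, and define the martingale
$$S_k=\sum_{s=t_0+1}^k2\mu\omega^{t-s+1}D_s,\qquad t_0\le k\le t.$$
For $t-J\le k\le t$, iteration of (2) gives
$$\|z_k\|^2\le4\rho^2\omega^N+5\mu+\omega^{k-t}S_k\le\rho^2/2+4\max(S_k,0).$$
A correction in period $t+1$ requires $\|z_k\|>\rho$ for one of these $k$, and hence $\max_kS_k>\rho^2/8$. The squared bounds on the increments of $S$ sum to at most $8\mu^2\rho^2\omega^2/(1-\omega^2)\le4\mu\rho^2$. By the maximal Azuma–Hoeffding inequality, the conditional probability of a correction is at most
$$\exp\left(-\frac{(\rho^2/8)^2}{8\mu\rho^2}\right)=\exp\left(-\frac{\rho^2}{512\mu}\right)\le e^{-c\varepsilon^2/\mu}.$$

Let $I_t$ indicate that $\tau\le t-N-J$ and that period $t+1$ is a correction. This variable is determined at date $t$. Its expectation given the history through $t-N-J$ is at most $e^{-c\varepsilon^2/\mu}$. The strong law for bounded martingale differences, applied to each residue class modulo $N+J$, now gives (ii). ∎

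The strict version contains the conclusion of Fudenberg and Levine's Theorem 3, with no margin of strictness fixed in advance and with a regret bound on every path. Unlike their procedure, ours records the player's own actions and the order of observations, and the players share a grid. Step 2 gives a finite bound on $\mathbb E\tau$, but a very large one. We make no claim of fast convergence.

Two restrictions in the theorem are necessary for simple reasons.

- The rate $\mu$ must be $O(\varepsilon^2)$. Against a fair coin in matching pennies, the expected regret of any procedure is half the mean absolute value of a weighted sum of fair signs. By Khinchine's inequality this is of order $\sqrt\mu$.
- The mixed equilibrium cannot always be exact. An uncoupled player with finite recall uses finitely many mixed actions. His equilibrium mixture in a $2\times2$ game ranges over an interval as his opponent's payoffs vary.

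The remaining question is whether the exceptional periods in (ii) are needed.

## 6. The Necessity of Exceptional Periods

The next result applies to arbitrary procedures, which may have unlimited memory and may depend on the whole game. By the *frequency* of a property we mean $\liminf_T T^{-1}\sum_{t\le T}\Pr(\text{the property holds in period }t)$. Matching pennies has actions $\pm1$ and payoffs $u^1=(1+a^1a^2)/2=1-u^2$.

**Theorem 3.** *Suppose all players use procedures that are $\varepsilon$-consistent in mean at rate $\mu$.*

*(a) For every game without a pure equilibrium there are constants $h,C>0$, depending only on the game, such that the following holds when $\varepsilon\le h$. For every random mixed profile $\beta$, the periods with $\max_{j,b}|\alpha_t^j(b)-\beta^j(b)|>1/(4m)$ have frequency at least $e^{-C/\mu}$. In particular, $\alpha_t$ does not converge, even in probability.*

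*(b) In matching pennies with $\varepsilon\le1/100$ and $\mu\le\varepsilon^2$, the periods in which $\alpha_t$ is not an $\varepsilon$-equilibrium have frequency at least $\mu^2\exp(-3202\,\varepsilon^2/\mu)$.*

As in Muthukumar, Phade and Sahai (2025), we confront a player with an unusual run of play. We produce the run by conditioning. If an event $E$ depends only on the random numbers of players other than $i$, then conditional on $E$ those players still form an opponent. Consistency in mean therefore gives
$$\mathbb E[R_t^i\mid E]\le\varepsilon+o(1)\tag{6}$$
as $t\to\infty$, uniformly over such events of positive probability. The same holds for $r_t^i$.

*Proof.* (a) Let $g_0=\min_{a\in A}\max_ig^i(a)>0$. Put $h=g_0/(8mn)$ and $L=\lceil\mu^{-1}\log(1/h)\rceil$, so that $\omega^L\le h$. Consider a block $B=\{t-L+1,\dots,t\}$. Let $\hat a^j$ be a most likely action under $\alpha^j_{t-L+1}$. Without changing the law of play, arrange the draws in $B$ so that $j$ plays $\hat a^j$ whenever $U_s^j\le\alpha_s^j(\hat a^j)$.

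Some player $i$ has $\mathbb E g^i(\hat a)\ge g_0/n$. Put $G=g^i(\hat a)/(2m)$, so $\mathbb EG\ge4h$. Define
$$E=\{U_s^j\le\tfrac1{2m}\text{ for all }j\ne i,\ s\in B\},\qquad F=\{\alpha_s^j(\hat a^j)<\tfrac1{2m}\text{ for some }j\text{ and }s\in B\}.$$
The event $E$ is independent of $\hat a$ and has probability at least $(2m)^{-nL}$.

On $E\setminus F$ the other players play $\hat a^{-i}$ throughout $B$. A best response $b$ to $\hat a^{-i}$ then has $X_s^i(b)\ge\alpha_s^i(\hat a^i)g^i(\hat a)\ge G$ for every $s\in B$. Thus $r_t^i\ge(1-\omega^L)G-\omega^L\ge G-2h$. Since always $r_t^i\ge-1$, we have $r_t^i\ge G-2h-2\cdot\mathbf 1_F$ on $E$. By (6),
$$h+o(1)\ge2h-2\Pr(F\mid E).$$
So $\Pr(F)\ge(h/3)(2m)^{-nL}$ for every sufficiently late block.

On $F$, some probability falls within $B$ from at least $1/m$ to below $1/(2m)$. One of these two values is more than $1/(4m)$ from the corresponding probability under $\beta$. Summing over disjoint blocks bounds the frequency below by $h(2m)^{-nL}/(3L)$. This is at least $e^{-C/\mu}$ for a suitable $C$.

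(b) Let $p_s$ and $q_s$ be the means of $\alpha_s^1$ and $\alpha_s^2$. Then $g^1(\alpha_s)+g^2(\alpha_s)=(|p_s|+|q_s|)/2$, so an $\varepsilon$-equilibrium has $|p_s|,|q_s|\le4\varepsilon$. Also
$$X_s^1(+1)=(1-p_s)a_s^2/2,\tag{7}$$
where $a_s^2$ is player 2's action. Let him play $+1$ exactly when $U_s^2\le(1+q_s)/2$.

Take a block $B$ of length $L=\lceil\mu^{-1}\log(1/\varepsilon)\rceil\le1/(\mu\varepsilon)$ ending at $t$. Put $Y_s=1$ if $U_s^2\le1/2-2\varepsilon$, and $Y_s=-1$ otherwise. Define
$$S=\sum_{s\in B}\mu\omega^{t-s}Y_s,\qquad E=\{S\ge10\varepsilon\}.$$
Let $F$ be the event that $\alpha_s$ is not an $\varepsilon$-equilibrium for some $s\in B$. Off $F$ we have $a_s^2\ge Y_s$ throughout $B$. On $E\setminus F$, (7) therefore gives $r_t^1\ge S/2-2\varepsilon-\omega^L\ge2\varepsilon$. As in (a), (6) implies $\Pr(F\mid E)\ge\varepsilon/3$ for late blocks.

It remains to bound $\Pr(E)$. Under their true law $P$, the $Y_s$ are independent signs with mean $-4\varepsilon$. Let $P'$ make them independent with means $-4\varepsilon+\delta_s$, where $\delta_s=40\varepsilon\omega^{t-s}$. Under $P'$, the mean of $S$ is at least
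$$-4\varepsilon+40\varepsilon\,\frac{1-\omega^{2L}}{1+\omega}\ge12\varepsilon,$$
and its variance is at most $\mu\le\varepsilon^2$. Chebyshev's inequality gives $P'(E)\ge3/4$. By Cauchy–Schwarz,
$$\frac9{16}\le P(E)\,\mathbb E_P\!\left[\left(\frac{dP'}{dP}\right)^2\right]=P(E)\prod_{s\in B}\left(1+\frac{\delta_s^2}{1-16\varepsilon^2}\right)\le P(E)\,e^{3200\varepsilon^2/\mu}.$$
Summing over disjoint blocks gives frequency at least $\frac3{16}\mu\varepsilon^2e^{-3200\varepsilon^2/\mu}$. The stated bound follows from $\varepsilon^2\ge\mu$. ∎

Theorems 2 and 3 answer Fudenberg and Levine's question. *A game admits, for every $\varepsilon>0$, procedures that are $\varepsilon$-universally consistent at some fixed rate and whose mixed actions converge almost surely, if and only if it has a pure equilibrium.* In every other game, small regret forces infinitely many exceptional periods, although beliefs can still settle permanently near one approximate equilibrium. In matching pennies, for fixed small $\varepsilon$ and $\mu\to0$, the least attainable frequency of play outside $\varepsilon$-equilibrium is $\exp(-\Theta(\varepsilon^2/\mu))$.

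## 7. Fading Recency

We return to general nondecreasing weights. The newest observation has share $\mu_t=\lambda_t/\Lambda_t$, so $1/\mu_t$ measures effective memory. It equals $t$ when there is no recency and is bounded when the rate is fixed.

**Theorem 4.** *(a) There are uncoupled procedures whose mixed actions converge with probability one to an exact Nash equilibrium in every finite game, and which are $0$-universally consistent simultaneously for all nondecreasing weights with $\mu_t\log t\to0$.*

*(b) Suppose $\mu_t$ is nonincreasing and $\mu_t\log t\not\to0$. In matching pennies, if player 1's procedure is $0$-consistent in mean, the mixed actions do not converge to the equilibrium with probability one.*

The proof is in the Appendix. The logarithm is the length of the longest unusual run that equilibrium play produces by date $t$, as in the law of Erdős and Rényi (1970). The same step-size condition is familiar as a sufficient condition in stochastic approximation (Benaïm (1999)).

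The procedures in (a) serve to establish the threshold and are not offered as a behavioral model. They use a common clock and unbounded memory. They combine two known devices: communicating payoffs through play (Hart and Mansour (2010), Daskalakis, Deckelbaum and Kim (2015)), and playing an equilibrium until a test fails (Conitzer and Sandholm (2007)).

## 8. Conclusion

With a fixed rate of recency, finite recall and a worst-case regret guarantee, players can settle permanently on one approximate equilibrium in every finite game. When a pure equilibrium exists, they eventually play one in every period. When none exists, consistency requires occasional departures, and these can be made exponentially rare in the effective memory. Removing them in all games, with vanishing regret, requires effective memory that grows faster than $\log t$, and any such growth suffices.

## Appendix

### Proof of Theorem 4(a)

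*The procedure.* Put $T_0=0$ and $T_k=2^{2^k}$ for $k\ge1$. Epoch $k$ consists of the periods in $(T_{k-1},T_k]$. It has a mixed profile $\beta_k$ that is computed from earlier play, with $\beta_1$ uniform.

Periods that are perfect squares are *signal periods*, and the rest are *ordinary*. Successive signal periods are assigned profiles $a\in A$ in a fixed cyclic order. Fix distinct actions $b_0^i,b_1^i$ for each player. In a signal period of epoch $k$ assigned to $a$, player $i$ always uses the mixture
$$\left(1-\frac1k\right)\beta_k^i+\frac1k\left[u^i(a)\,b_1^i+(1-u^i(a))\,b_0^i\right].$$
Let $f_k^i(a)$ be the fraction of these periods in which he plays $b_1^i$, or zero if there are none. At the end of the epoch every player computes the estimates
$$v_k^i(a)=kf_k^i(a)-(k-1)\beta_k^i(b_1^i).$$
Let $Z_k$ be the nonempty compact set of $4^{1-k}$-equilibria of the game $v_k$. Fix a continuous map $\pi$ from $[0,1]$ onto $\prod_i\Delta(A^i)$, that is, a space-filling curve. Set $\theta_k=\min\pi^{-1}(Z_k)$ and $\beta_{k+1}=\pi(\theta_k)$.

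In the ordinary periods of epoch $k$, player $i$ uses $\beta_k^i$ until his *alarm* rings. It rings at the end of period $t$ if some action $b$ and some interval $I=[s,t]$ within the epoch satisfy
$$\sum_{j\in I\text{ ordinary}}X_j^i(b)>|I|/k+3\sqrt{|I|\log t}.$$
In the remaining ordinary periods of the epoch he uses exponential weights, restarted after every $k$ such periods. With the standard tuning, his total regret over each complete group of $k$ periods is at most $\sqrt{(k\log m)/2}$, for every sequence of opposing actions (Cesa-Bianchi and Lugosi (2006, Theorem 2.2)).

*Convergence.* Given the history before epoch $k$, the draws in its signal periods are independent. For large $k$, each $a$ is assigned at least $T_{k-1}/(2d)$ of them. Hoeffding's inequality gives
$$\Pr\left(|v_k^i(a)-u^i(a)|>4^{-k}\right)\le2\exp\left(-\frac{T_{k-1}}{dk^216^k}\right).$$
This is summable, so almost surely all errors are at most $4^{-k}$ for large $k$. For such $k$, the set $Z_k$ contains every $2\cdot4^{-k}$-equilibrium of $u$ and consists of $6\cdot4^{-k}$-equilibria of $u$. Hence $Z_{k+1}\subseteq Z_k$, and $\theta_k$ is eventually nondecreasing. It follows that $\beta_k$ converges to a Nash equilibrium, and that $\beta_k$ is a $1/k$-equilibrium for large $k$.

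Now condition on a history before epoch $k$ for which $\beta_k$ is a $1/k$-equilibrium. Until the first alarm of any player, ordinary play agrees with a sequence of independent draws from $\beta_k$. For that sequence, the regret increments lie in $[-1,1]$ and have mean at most $1/k$. By Hoeffding's inequality, each choice of $(i,b,s,t)$ triggers an alarm with probability at most $t^{-9/2}$. The probability of any alarm in the epoch is therefore at most $nm\sum_{t\in(T_{k-1},T_k]}t^{-7/2}$.

By Borel–Cantelli, almost surely only finitely many alarms ring. Afterwards every probability in $\alpha_t^i$ is within $1/k$ of the corresponding one in $\beta_k^i$ throughout epoch $k$. So $\alpha_t$ converges to the same equilibrium.

*Consistency.* Fix any history, an action $b$ and an interval $I=[s,t]$. Signal periods contribute at most $2\sqrt{|I|}$ to $\sum_{j\in I}X_j^i(b)$. For each epoch $k$ that meets $I$, let $I_k$ be the intersection and $t_k$ its last date. The ordinary periods of $I_k$ contribute at most
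$$\left(\frac{|I_k|}k+3\sqrt{|I_k|\log t_k}+1\right)+\left(|I_k|\sqrt{\frac{\log m}{2k}}+2k\right).$$
The first bracket covers the periods up to and including the alarm. The second covers complete groups after the alarm and at most two incomplete ones.

Fix $\delta>0$. We bound these terms as follows.

- We have $1/k+\sqrt{(\log m)/(2k)}\le\delta$ outside finitely many epochs, and those epochs contribute a constant.
- We have $2\sqrt{|I|}\le\delta|I|+1/\delta$ and $3\sqrt{|I_k|\log t_k}\le\delta|I_k|+9\log t_k/(4\delta)$.
- The growth of $T_k$ gives $\sum_k\log t_k\le3\log t$ and $\sum_k(2k+1)=O(\log(t+1))$.

Thus there is a constant $C_\delta$, independent of the history and the interval, such that
$$\sum_{j=s}^tX_j^i(b)\le3\delta(t-s+1)+C_\delta\log(t+1).$$
Multiply by $\lambda_s-\lambda_{s-1}\ge0$, with $\lambda_0=0$, sum over $s\le t$, and divide by $\Lambda_t$. This gives
$$R_t^i\le3\delta+C_\delta\,\mu_t\log(t+1).$$
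Since $\delta$ is arbitrary, the procedure is $0$-universally consistent whenever $\mu_t\log t\to0$. ∎

### Proof of Theorem 4(b)

Use $p_s$, $q_s$ and the draws of player 2 from the proof of Theorem 3(b). Suppose that $p_s,q_s\to0$ almost surely. Choose $\eta>0$ and let $T\to\infty$ along a sequence with $\mu_T\log T\ge\eta$. Let $F_T$ be the event that $\max(|p_s|,|q_s|)>1/2$ for some $s\in(T/2,T]$. Then $\Pr(F_T)\to0$.

Put $L=\lceil(\log T)/4\rceil$, and take $\lfloor T/(2L)\rfloor$ disjoint blocks of length $L$ in $(T/2,T]$. Call a block *lucky* if $U_s^2\le1/4$ throughout it. Blocks are lucky independently, each with probability $4^{-L}\ge T^{-1/2}/4$. So some block is lucky with probability tending to one.

For a block $B$ ending at $t$, let $E_B$ be the event that $B$ is the last lucky block. The share of $B$ in $\Lambda_t$ is
$$1-\prod_{s\in B}(1-\mu_s)\ge1-e^{-L\mu_T}\ge w,\qquad\text{where }w=1-e^{-\eta/4}>0.$$
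On $E_B\setminus F_T$, player 2 plays $+1$ throughout $B$, and (7) gives $X_s^1(+1)\ge1/4$ there. On $E_B$, the contribution of $B$ to the weighted regret for action $+1$ is therefore at least $w/4-2\cdot\mathbf 1_{F_T}$.

Play before $B$ is independent of $E_B$, and $|\mathbb EX_s^1(+1)|=|\mathbb E[(1-p_s)q_s]|/2\le\mathbb E|q_s|$. So the conditional expected contribution of the earlier periods is at most $\Lambda_t^{-1}\sum_{s\le t}\lambda_s\mathbb E|q_s|$ in absolute value. This tends to zero, because $\mathbb E|q_s|\to0$ and $\Lambda_t\to\infty$.

Inequality (6) holds for general weights by the same argument. With $\varepsilon=0$ it gives $\Pr(F_T\mid E_B)\ge w/8-o(1)$, uniformly in $B$. The events $E_B$ are disjoint and their total probability tends to one. Hence $\Pr(F_T)\ge w/8-o(1)$, a contradiction. ∎
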